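# Exact conditional tests for the number of spikes in a Fisher matrix when the spikes are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for the number of spikes in a Fisher matrix discard the largest eigenvalues, but the law of the remaining ones still depends on the unknown spikes. This paper asks whether the discarded eigenvalues can calibrate such tests in finite samples. For Gaussian data we show that, given the largest eigenvalues, the others are stochastically dominated by an explicit law that is free of the spikes. For complex data this law is the classical linkage-factor approximation. For real data that approximation is not a bound, but it becomes one when the exponent attached to the $j$th eigenvalue is lowered by $O(j^{-1/2})$. Every increasing partial linear spectral statistic thus gives a test that holds its level in all dimensions. In the high-dimensional low-rank model with supercritical spikes, the bound is asymptotically attained in total variation, so nothing is lost by not knowing the spikes. We apply the method to multivariate regression and to change point detection with additive outliers.

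## 1. Introduction

In the spiked model of Johnstone [10], a few population eigenvalues stand apart from the rest, and their number measures the dimension of the signal. The two-sample version concerns the eigenvalues $\alpha_1\ge\dots\ge\alpha_p$ of $\Sigma_1\Sigma_2^{-1}$. Inference rests on the eigenvalues $l_1\ge\dots\ge l_p$ of the Fisher matrix $S_1S_2^{-1}$. Wang and Yao [18] count the $l_j$ that exceed a threshold. Wang and Jiang [17] test for $M$ spikes with the partial linear spectral statistic
$$\sum_{j>M}f(l_j). \tag{1.1}$$
The centering in their central limit theorem (CLT) involves $\alpha_1,\dots,\alpha_M$, whose effect is of the same order as the standard deviation. The null hypothesis does not specify these values.

There are two classical responses to this difficulty. The first uses the worst case, in which the spikes are infinite; see Schott [16]. It is valid, but it stays conservative in high dimensions. The second, going back to Lawley [12] and James [9], conditions on the largest eigenvalues. For fixed $p$ and large samples, the conditional density is approximately a null density multiplied by *linkage factors* $(l_i-l_j)^{1/2}$, $i\le M<j$, which do not involve the spikes [14]. This approximation gives no guarantee when a spike is weak or $p$ is large.

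The closest later work is as follows. Choi, Taylor and Tibshirani [1] condition on leading singular values, and their test is exact under a hypothesis that depends on the sample singular vectors. Guggenberger, Kleibergen and Mavroeidis [6] and Hoekstra and Windmeijer [7] use a linkage factor for the single smallest root of a noncentral Wishart matrix, and verify the size numerically. Dharmawansa, Johnstone and Onatski [3] show that $l_1$ is locally asymptotically sufficient for one supercritical spike.

In this paper we turn the linkage approximation into an inequality for the joint law of all the remaining eigenvalues. To our knowledge, no such result was available. Firstly, the inequality holds for all $p$, $n_1$, $n_2$ and $M$, and for spikes of any size and multiplicity. Furthermore, it has versions for unequal non-spiked eigenvalues. Finally, in the low-rank model with supercritical spikes, its $p$-values asymptotically agree with those computed from the true spikes. We borrow from Perlman and Olkin [15] the use of the FKG inequality for sample roots. The new ingredient is a dimension-free derivative bound for low-rank spherical integrals (Proposition A.3).

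Section 2 states the main results. Sections 3 and 4 give the two applications, and Section 5 concludes. The proofs are in the appendices.

## 2. Conditional tests for the number of spikes

### 2.1 Model formulation

Put $\beta=1$ for real data and $\beta=2$ for complex data.

**Assumption 1.** The matrices $n_1S_1\sim W_p(\Sigma_1,n_1)$ and $n_2S_2\sim W_p(\Sigma_2,n_2)$ are independent, $\Sigma_1$ and $\Sigma_2$ are positive definite, $n_2\ge p$, and $1\le M<q:=\min(p,n_1)$.

Write $N=n_1+n_2$ and
$$x_j=\frac{n_1l_j}{n_2+n_1l_j},\qquad \mathbf t=(x_1,\dots,x_M),\qquad \mathbf x=(x_{M+1},\dots,x_q).$$
Let $P_{\mathbf t}$ be the conditional law of $\mathbf x$ given $\mathbf t$. Let $J$ be the Jacobi law on $1>x_{M+1}>\dots>x_q>0$, with density proportional to
$$\prod_{j>M}x_j^{\beta(|n_1-p|+1)/2-1}(1-x_j)^{\beta(n_2-p+1)/2-1}\prod_{M<j<k}(x_j-x_k)^\beta .$$
It is the law of the nonzero roots when $\Sigma_1=\Sigma_2$ and each of $p,n_1,n_2$ is reduced by $M$. For $\varepsilon=(\varepsilon_{M+1},\dots,\varepsilon_q)$, define the *linkage law*
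$$L^{\varepsilon}_{\mathbf t}(d\mathbf x)\ \propto\ \mathbf 1\{x_{M+1}<x_M\}\prod_{i\le M<j\le q}(x_i-x_j)^{\beta/2-\varepsilon_j}\,J(d\mathbf x). \tag{2.1}$$
The classical approximation is the case $\varepsilon=0$.

We write $P\le_{\rm st}L$ if $\int T\,dP\le\int T\,dL$ for every bounded $T$ that is nondecreasing in each coordinate. Take any nondecreasing statistic $T$, for example $l_{M+1}$, or (1.1) with increasing $f$. Given a reference law $L_{\mathbf t}$, set
$$\pi=L_{\mathbf t}\{\mathbf x':T(\mathbf x')\ge T(\mathbf x)\}.$$
The set $\{\pi\le\delta\}$ is increasing and has $L_{\mathbf t}$-measure at most $\delta$. Hence
$$P_{\mathbf t}\le_{\rm st}L_{\mathbf t}\quad\Longrightarrow\quad \Pr(\pi\le\delta\mid\mathbf t)\le\delta\quad\text{for all }\delta. \tag{2.2}$$
For the laws (2.1), $\pi$ is a ratio of two expectations under $J$ and contains no unknown parameter.

The exponents are determined by a one-dimensional problem. For $B\sim{\rm Beta}(\beta n/2,\beta/2)$, define
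$$\phi_n(\tau)=\frac{E\,\tau Be^{-\tau B}}{E\,e^{-\tau B}},\qquad \kappa_n=\frac1n\sup_{\tau\ge0}\phi_n(\tau)-\frac\beta2 .$$
Lemma A.2 shows that $\kappa_n=0$ for complex data, and that $0<\kappa_n<\min\{1/2,(2n)^{-1/2}\}$ for real data. In the real case, with modified Bessel functions $I_0$ and $I_1$,
$$\kappa_1=\max_{s>0}s\{1-I_1(s)/I_0(s)\}-\tfrac12\approx0.109 .$$

### 2.2 The general case

We first let the non-spiked eigenvalues be unequal and unknown. Only an upper bound for them is given, which we scale to one:
$$\mathcal H_0:\alpha_{M+1}\le1\quad\text{v.s.}\quad\mathcal H_1:\alpha_{M+1}>1 .$$

**Theorem 2.1.** *Under Assumption 1 and $\mathcal H_0$, we have $P_{\mathbf t}\le_{\rm st}L^\varepsilon_{\mathbf t}$ for every $\mathbf t$, where $\varepsilon_j=\kappa_1$ for all $j$. The statement is false if $\kappa_1$ is replaced by any smaller constant.*

Thus the classical approximation is an exact bound for complex data. For real data it is not, and the largest common exponent that always works is $1/2-\kappa_1\approx0.391$.

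In [17] the non-spiked spectrum is treated as known. For complex data this knowledge can be used in full. Put $y_j=n_1l_j/n_2$. Let $Q$ be the law of the ordered eigenvalues of $W_1W_2^{-1}$, where
$$W_1\sim W_{p-M}({\rm diag}(\alpha_{M+1},\dots,\alpha_p),\,n_1-M),\qquad W_2\sim W_{p-M}(I,n_2)$$
are independent.

**Theorem 2.2.** *Let the data be complex, and suppose that Assumption 1 holds with $n_1\ge p$. Given $y_1,\dots,y_M$, the vector $(y_{M+1},\dots,y_p)$ is stochastically dominated by the law proportional to $\prod_{i\le M<j}(y_i-y_j)_+\,Q(dy)$, whatever the spikes are.*

### 2.3 The low-rank case

Suppose now that
$$\alpha_1\ge\dots\ge\alpha_M\ge\alpha_{M+1}=\dots=\alpha_p=1. \tag{2.3}$$
For real data, a fixed loss in every exponent does not disappear as $p$ grows. The next result shows that the full loss is needed only for the first few remaining eigenvalues. Define
$$\varepsilon_j^*=\kappa_{\max(1,\,j-2M)},\qquad L^*_{\mathbf t}=L^{\varepsilon^*}_{\mathbf t}.$$

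**Theorem 2.3.** *Under Assumption 1 and (2.3), we have $P_{\mathbf t}\le_{\rm st}L^*_{\mathbf t}$ for every $\mathbf t$.*

In particular, suppose we test $M=0,1,2,\dots$ in turn at level $\delta$, using $J$ when $M=0$, and stop at the first acceptance. Then we overestimate the number of spikes with probability at most $\delta$.

We next show that the bound is sharp in high dimensions.

**Assumption 2.** $M$ is fixed, $p/n_1\to c_1\in(0,\infty)$ and $p/n_2\to c_2\in(0,1)$. We write $h=(c_1+c_2-c_1c_2)^{1/2}$.

**Theorem 2.4.** *Suppose that Assumptions 1 and 2 and (2.3) hold, and that $\alpha_M\ge a$ for a constant $a>(1+h)/(1-c_2)$.*

*(i) Uniformly in the spikes, $E\|P_{\mathbf t}-L^*_{\mathbf t}\|_{\rm TV}\to0$. For complex data this expectation is at most $Ce^{-cp}$.*

*(ii) Let the spikes be fixed, let $\mathbf t^0$ be the almost sure limit of $\mathbf t$, and let $\bar P$ be the unconditional law of $\mathbf x$. Then $\|L^*_{\mathbf t}-\bar P\|_{\rm TV}\to0$ along every sequence $\mathbf t\to\mathbf t^0$.*

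The number $(1+h)/(1-c_2)$ is the phase transition threshold [18]. By (ii), $\pi$ differs by $o_P(1)$ from the $p$-value computed with the true spikes, uniformly over all statistics $T$. This remains true under alternatives that add finitely many spikes not exceeding $\alpha_M$, because they leave $\mathbf t^0$ unchanged.

**Example 1.** Take Model 1 of [17], with real data, spikes $10,8,8,6$, ratios $(c_1,c_2)=(0.4,0.5)$ and $f=\log$. By Example 2 there, (1.1) is asymptotically normal with standard deviation $\{-2\log(1-h^2)\}^{1/2}\approx1.552$. Its center lies below the center for infinite spikes by
$$\sum_{i=1}^4\log\Big\{1+\frac{h^2}{\alpha_i(1-c_2)-1}\Big\}\approx0.881 .$$
So a one-sided 5% test whose nonrandom critical value is valid for all spikes has limiting size below $0.014$ in this model. The test based on $L^*_{\mathbf t}$ is also valid for all spikes, and its limiting size is $0.05$.

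## 3. Application to multivariate linear regression

Consider the real model $\mathbf z_i=\mathbf B\mathbf w_i+\boldsymbol\epsilon_i$, $i=1,\dots,n$, with independent errors $\boldsymbol\epsilon_i\sim N_p(0,\mathbf V)$ and a fixed design of full rank $r$. Let $\mathbf B_1$ consist of $r_1$ columns of $\mathbf B$. Let $S_1$ and $S_2$ be the hypothesis and error mean square matrices for $\mathbf B_1$, so that $n_1=r_1$ and $n_2=n-r$.

The noncentrality matrix $\Omega$ of $n_1S_1$ has the same rank as $\mathbf B_1$. Hence ${\rm rank}\,\Omega\le M$ if at most $M$ of these variables are significant. Define
$$\widetilde L_{\mathbf t}(d\mathbf x)\ \propto\ \prod_{j=M+1}^q x_j^{M\varepsilon_j^*}\,L^*_{\mathbf t}(d\mathbf x).$$

**Theorem 3.1.** *Let $n_2\ge p$, $1\le M<q$ and ${\rm rank}\,\Omega\le M$.*

*(i) For every $\mathbf t$, we have $P_{\mathbf t}\le_{\rm st}\widetilde L_{\mathbf t}$.*

*(ii) Suppose that Assumption 2 holds with $c_1\ne1$, and that the $M$ largest eigenvalues of $\Omega/n_1$ stay in a compact subset of $((h+c_2)/(1-c_2),\infty)$. If the nondecreasing statistic $T$ is strictly increasing in $x_{M+1}$, then the $p$-value based on $\widetilde L_{\mathbf t}$ satisfies $\Pr(\pi\le\delta)\to\delta$.*

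The theorem covers the partial Wilks statistic $-\sum_{j>M}\log(1-x_j)$ used in [17]. It also covers the partial Lawley–Hotelling, Pillai and Roy statistics.

## 4. Application to change point detection with outliers

The detector in [17] splits each time window into a reference group and a test group, and monitors the trace of their Fisher matrix. A single additive outlier can make this trace arbitrarily large, so suspicious observations are deleted. Conditioning offers a way to keep the level without locating any outlier.

Let the reference group have $n_2+1$ observations and sample covariance $S_2$. Let the test group have $n_1+1$ observations and sample covariance $S_1$.

**Corollary 4.1.** *Let $n_2\ge p$ and $1\le M<q$. Suppose that all observations are independent $N_p(\mu,\Sigma)$, except that at most $M$ observations of the test group are shifted by arbitrary fixed vectors. Then the $p$-value based on $\widetilde L_{\mathbf t}$ satisfies $\Pr(\pi\le\delta\mid\mathbf t)\le\delta$.*

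Indeed, the centered test group has a mean matrix of rank at most $M$, so Theorem 3.1(i) applies. The guarantee is for one window, and it holds whatever the positions and sizes of the outliers are.

## 5. Conclusion

The eigenvalues that a partial linear spectral statistic discards are enough to calibrate it in finite samples. In the low-rank model with supercritical spikes, this calibration is asymptotically as good as knowing the spikes.

Our results require Gaussian data and monotone statistics. Below the phase transition we prove validity but not sharpness. A real analogue of Theorem 2.2, which would use a known unequal non-spiked spectrum, remains open.

## Appendix A. Auxiliary results

Write ${\rm etr}=\exp{\rm tr}$. Haar matrices are orthogonal or unitary according to $\beta$. A *standard Wishart* matrix with $\nu$ degrees of freedom is $HH^*$, where $H$ has $\nu$ columns and density proportional to ${\rm etr}(-HH^*)$. Its mean is $(\beta\nu/2)I$.

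**Lemma A.1.** *Let $\mu$ have a smooth density $e^V$ on a chamber $\{b>x_{M+1}>\dots>x_q>0\}$, with $\partial_j\partial_kV\ge0$ for $j\ne k$. If $\nu$ is a probability measure and $d\nu/d\mu$ is nonincreasing, then $\nu\le_{\rm st}\mu$.*

*Proof.* The chamber is a convex lattice, so it contains the parallelogram with vertices $x\wedge y$, $x$, $y$ and $x\vee y$. Integrating the mixed derivative of $V$ over it gives $V(x\wedge y)+V(x\vee y)\ge V(x)+V(y)$. The FKG inequality [11] states that nondecreasing functions are nonnegatively correlated under such a density. Apply it to $T$ and $-d\nu/d\mu$. ∎

The laws $J$, $L^\varepsilon_{\mathbf t}$ and $\widetilde L_{\mathbf t}$ all satisfy the hypothesis, since $\partial_j\partial_kV=\beta(x_j-x_k)^{-2}$.

**Lemma A.2.** *If $\beta=2$, then $\kappa_n=0$. If $\beta=1$, then $0<\kappa_n<\min\{1/2,(2n)^{-1/2}\}$.*

*Proof.* For $\beta=2$, $\phi_n(\tau)$ is the mean of a ${\rm Gamma}(n)$ variable conditioned to be at most $\tau$. Its supremum is $n$.

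For $\beta=1$, write $\phi=\phi_n$, $u=\phi-n/2$ and $v=\tau-\phi$. We have $Ee^{-\tau B}={}_1F_1(n/2;(n+1)/2;-\tau)$, and Kummer's equation becomes
$$\tau\phi'=\phi/2-uv .$$
Laplace's method gives $u=n/(4\tau)+O(\tau^{-2})$ as $\tau\to\infty$. So $u$ attains a positive maximum, and there $uv=\phi/2$. Since $\phi<\tau EB=\tau n/(n+1)$, we have $v>\phi/n$. Hence $u<n/2$ and $\phi<n$ at the maximum.

Moreover, $u<v$ for all $\tau$. This is true at $\tau=0$. At a first point of equality we would have $u'\ge v'$, that is, $\phi'\ge1/2$. But there $\tau\phi'=\phi/2-u^2<\tau/2$, a contradiction. Therefore $u^2<uv=\phi/2<n/2$ at the maximum. ∎

**Proposition A.3.** *Let $Y$ be a Haar conjugate of a fixed $k\times k$ positive semidefinite matrix of rank at most $M$, and put $\Phi(\xi)=E\,{\rm etr}(Y\,{\rm diag}\,\xi)$. Let $\xi_1\ge\dots\ge\xi_k$, $j>M$ and $\xi_M>\xi_j$. Then, with $n=\max(1,j-2M)$,*
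$$\frac{\partial\log\Phi}{\partial\xi_j}\le\Big(\frac\beta2+\kappa_n\Big)\sum_{i\le M}\frac1{\xi_i-\xi_j}. \tag{A.1}$$

Equivalently, $\Phi(\xi)\prod_{i\le M}(\xi_i-\xi_j)^{\beta/2+\kappa_n}$ is nonincreasing in $\xi_j$. In this form the conclusion passes to all positive mixtures of such functions $\Phi$.

*Proof.* The left side of (A.1) is the mean of $Y_{jj}$ under the law tilted by ${\rm etr}(Y\,{\rm diag}\,\xi)$. We write $E'$ for tilted means. As ${\rm tr}\,Y$ is constant, we may shift $\xi$ so that $\xi_j=0$. Put $D={\rm diag}(\xi_1,\dots,\xi_M)$ and $\gamma=\beta/2+\kappa_n$. We must show that $E'Y_{jj}\le\gamma\,{\rm tr}D^{-1}$.

*Step 1: dimension $M+n$, with ${\rm diag}\,\xi=D\oplus0$.* We prove the bound for each of the last $n$ diagonal entries. Write $Y=U\Theta U^*$, where $\Theta$ is $M\times M$ and $U$ is a uniform $(M+n)\times M$ frame. By continuity we may take $\Theta\succ0$. Let $U_1$ be the first $M$ rows of $U$, let $U_2$ be the last $n$ rows, and let $A$ be an independent Haar conjugate of $\Theta$.

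The upper block $U_1\Theta U_1^*$ of $Y$ has the same law as $A^{1/2}(I-U_2^*U_2)A^{1/2}$. Indeed, both laws are invariant under conjugation, and both spectra are distributed as that of $\Theta U_1^*U_1$. The last $n$ diagonal entries of $Y$ are exchangeable, and they sum to ${\rm tr}\,\Theta-{\rm tr}\,U_1\Theta U_1^*$. So their common tilted mean is
$$\frac1nE'\,{\rm tr}(AU_2^*U_2),\qquad\text{with tilt }\ {\rm etr}(AD)\,{\rm etr}(-A^{1/2}DA^{1/2}U_2^*U_2).$$

Condition on $A$ and write $A^{1/2}DA^{1/2}=O\,{\rm diag}(\tau_1,\dots,\tau_M)\,O^*$. The frame $UO$ is again uniform. If $\zeta_1,\dots,\zeta_M$ are the columns of $U_2O$, the tilt becomes $\exp(-\sum_a\tau_a|\zeta_a|^2)$. Changing the sign of one column shows that $E'\zeta_a^*\zeta_b=0$ for $a\ne b$.

Now condition also on all columns of $UO$ except the $a$th. Before tilting, that column is uniform on the unit sphere of an $(n+1)$-dimensional subspace. This subspace contains a unit vector $v$ whose last $n$ coordinates vanish. The component of the column orthogonal to $v$ is $\sqrt B\,\omega$, where $B\sim{\rm Beta}(\beta n/2,\beta/2)$ is independent of the unit vector $\omega$. Thus $|\zeta_a|^2=sB$, where $s\ge0$ depends only on $\omega$. Given $\omega$, the tilted mean of $\tau_a|\zeta_a|^2$ is $\phi_n(\tau_as)\le n\gamma$. Consequently, given $A$,
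$$E'\,{\rm tr}(AU_2^*U_2)\le n\gamma\sum_a\frac{(O^*AO)_{aa}}{\tau_a}=n\gamma\,{\rm tr}\{A(A^{1/2}DA^{1/2})^{-1}\}=n\gamma\,{\rm tr}D^{-1}.$$

*Step 2: reduction to Step 1.* Write $Y=GG^*$, where $G$ is $k\times M$, has rows $g_1,\dots,g_k$, and has a law invariant under left rotations. Since $\xi_m\ge0$ for $M<m<j$,
$$\exp\Big(\sum_{M<m<j}\xi_m|g_m|^2\Big)=E_\Gamma\exp({\rm Re}\,{\rm tr}\,\Gamma^*G)$$
for a centered Gaussian $k\times M$ matrix $\Gamma$ supported on the rows $M<m<j$.

Fix $\Gamma$. Its $M$ columns are orthogonal to the basis vector $e_j$. Hence there is an $n$-dimensional subspace $\mathcal E$ of ${\rm span}(e_{M+1},\dots,e_j)$ that contains $e_j$ and is orthogonal to these columns. Given $\Gamma$, the tilt is $\exp(\sum_{i\le M}\xi_i|g_i|^2)$ times
$$\exp\Big({\rm Re}\,{\rm tr}\,\Gamma^*G+\sum_{m>j}\xi_m|g_m|^2\Big).$$
This last factor is unchanged by left rotations of the space ${\rm span}(e_1,\dots,e_M)\oplus\mathcal E$.

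Replace $G$ by $OG$, with $O$ a Haar rotation of that space, and fix $G$. The compression of $OGG^*O^*$ to that space is a Haar conjugate of a positive semidefinite matrix of rank at most $M$, and it is tilted by $D\oplus0$. Step 1 bounds the conditional tilted mean of $Y_{jj}$ by $\gamma\,{\rm tr}D^{-1}$. Averaging over $G$ and $\Gamma$ completes the proof. ∎

## Appendix B. Proofs of Theorems 2.1–2.3

Let $D_\alpha={\rm diag}(\alpha_1,\dots,\alpha_p)$, $\Theta=I-D_\alpha^{-1}$ and $X={\rm diag}(x_1,\dots,x_p)$, where $x_j=0$ for $j>q$. The numbers $y_j=n_1l_j/n_2$ are distributed as the eigenvalues of $HH^*$, where $H$ is $p\times n_1$ and has the matrix $t$ density proportional to $\det(I+D_\alpha^{-1}HH^*)^{-\beta N/2}$. Divide by the density for $D_\alpha=I$ and average over eigenvectors. This gives James's likelihood ratio [8], which up to a constant is
$$\Lambda=E_U\det(I-U\Theta U^*X)^{-\beta N/2},\qquad U\text{ Haar}. \tag{B.1}$$
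It follows that
$$\frac{dP_{\mathbf t}}{dL^\varepsilon_{\mathbf t}}\ \propto\ \Lambda\prod_{i\le M<j\le q}(x_i-x_j)^{\beta/2+\varepsilon_j}. \tag{B.2}$$
We also use a Gaussian integral. If $W$ is standard Wishart with $N$ degrees of freedom, $A\succeq0$ and $A^{1/2}\Xi A^{1/2}\prec I$, then
$$\det(I-A\Xi)^{-\beta N/2}=E\,{\rm etr}(A^{1/2}WA^{1/2}\Xi). \tag{B.3}$$

**Proof of Theorem 2.3.** Under (2.3), $\Theta$ is positive semidefinite of rank at most $M$. By (B.3), $\Lambda$ is a mixture of the functions in Proposition A.3. So (B.2) with $\varepsilon=\varepsilon^*$ is nonincreasing, and Lemma A.1 applies. ∎

**Proof of Theorem 2.1.** The matrix $Y=U\Theta U^*$ satisfies $Y\prec I$ and has at most $M$ positive eigenvalues. Deleting its rows and columns with index above $q$ preserves both properties and the determinant in (B.1).

Fix $j>M$. Put $\mathcal I=\{1,\dots,M,j\}$, and let $\mathcal K$ contain the other indices up to $q$. Then
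$$\det(I-YX)=\det(I-Y_{\mathcal{KK}}X_{\mathcal K})\det(I-\widetilde YX_{\mathcal I}),$$
where
$$\widetilde Y=Y_{\mathcal{II}}+Y_{\mathcal{IK}}(X_{\mathcal K}^{-1}-Y_{\mathcal{KK}})^{-1}Y_{\mathcal{KI}}.$$
The matrix $\widetilde Y$ is a Schur complement in $Y-(0\oplus X_{\mathcal K}^{-1})\preceq Y$. By additivity of inertia it has at most $M$ positive eigenvalues, so its smallest eigenvalue is $-c$ for some $c\ge0$. Also $\widetilde Y\prec I$, because $I-\widetilde Y$ is a Schur complement in $(I\oplus X_{\mathcal K}^{-1})-Y\succ0$.

Rotating the coordinates in $\mathcal I$ conjugates $\widetilde Y$ and fixes $Y_{\mathcal{KK}}$. Hence $\Lambda$ is a mixture, with weights free of $x_j$, of the terms
$$E_V\det(I-V\widetilde YV^*X_{\mathcal I})^{-\beta N/2}=\prod_{i\in\mathcal I}(1+cx_i)^{-\beta N/2}\;E_V\det\{I-V(\widetilde Y+cI)V^*\Xi\}^{-\beta N/2}.$$
Here $V$ is Haar of order $M+1$, and $\Xi$ is diagonal with entries $\xi_i=x_i/(1+cx_i)$.

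The matrix $\widetilde Y+cI$ is positive semidefinite of rank at most $M$, and $\widetilde Y+cI\prec(1+c)I\prec\Xi^{-1}$. So (B.3) and Proposition A.3, with $n=1$, apply to the last expectation. Put $\gamma=\beta/2+\kappa_1\le\beta$, and note that
$$\xi_i-\xi_j=\frac{x_i-x_j}{(1+cx_i)(1+cx_j)}.$$
Each term multiplied by $\prod_{i\le M}(x_i-x_j)^\gamma$ is therefore a nonincreasing function of $x_j$ times $(1+cx_j)^{M\gamma-\beta N/2}$. The last factor is also nonincreasing, since $N>2M$. Thus (B.2) is nonincreasing, and Lemma A.1 gives the domination.

For sharpness, it suffices by Lemma A.1 to consider $-\beta/2\le\varepsilon<\kappa_1$. Choose $\tau$ with $\phi_1(\tau)>\beta/2+\varepsilon$. Take $p=2$, $M=1$, $n_1=n_2=n$, $\alpha_2=1$, $1-1/\alpha_1=4\tau/(\beta n)$ and $x_1=3/4$. As $n\to\infty$, $\Lambda$ converges uniformly in $x_2$, together with its derivative, to a multiple of $Ee^{-4\tau B(x_1-x_2)}$, where $B\sim{\rm Beta}(\beta/2,\beta/2)$.

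The right side of (B.2) is then uniformly bounded. Its logarithmic derivative at $x_2=1/2$ tends to $4\{\phi_1(\tau)-\beta/2-\varepsilon\}>0$, so its derivative is bounded below by a positive constant on a fixed neighbourhood of $1/2$. Under $L^\varepsilon_{\mathbf t}$, the variable $x_2$ has variance of order $1/n$ and leaves that neighbourhood with exponentially small probability. Hence its covariance with (B.2) is positive for large $n$. So $x_2$ has a larger mean under $P_{\mathbf t}$ than under $L^\varepsilon_{\mathbf t}$, and domination fails. ∎

**Proof of Theorem 2.2.** By continuity of (B.1), we may assume that the $\alpha_i$ are distinct. The determinantal formula for the unitary integral [5] shows that the density of $y_1>\dots>y_p$ is proportional to
$$d_1\prod_jy_j^{n_1-p}\prod_{j<k}(y_j-y_k),\qquad\text{where}\quad d_m=\det\big[(\alpha_i+y_j)^{-(N-p+1)}\big]_{i,j=m}^p .$$
The density of $Q$ has the same form, with indices above $M$ and with $d_{M+1}$ in place of $d_1$. By Lemma A.1, it suffices to prove two facts: $\partial_j\partial_k\log d_{M+1}\ge0$ for $j\ne k$, and $d_m/d_{m+1}$ is nonincreasing in $y_j$ for $m\le M<j$.

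The kernel is a multiple of $\int_0^\infty e^{-s\alpha}e^{-sy}s^{N-p}ds$. By the composition formula for determinants, all its minors are positive when both arguments are in decreasing order. Consider maximal minors $[ab]$ of a matrix that share all columns except the two indicated, with columns in their natural order. For positions $a<b<c<d$, the three-term Plücker relation is
$$[ac][bd]=[ab][cd]+[ad][bc].$$
When these minors are positive, it gives $[ac][bd]\ge[ad][bc]$.

Let $y_j'$ and $y_k'$ be slightly larger than $y_j$ and $y_k$, with $j<k$. Taking $a,b,c,d$ to be the columns at $y_j',y_j,y_k',y_k$ gives the first fact. For the second, take $a$ to be a prepended column $(1,0,\dots,0)^T$, and take $b,c,d$ to be the columns at $y_m,y_j',y_j$. The minors containing $a$ are kernel minors without the first row, so they are positive. The inequality $[bd]/[ad]\ge[bc]/[ac]$ is then the second fact. ∎

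## Appendix C. Proof of Theorem 2.4

Constants below do not depend on the spikes.

*Step 1: an exact representation.* Let $\Theta_1$ and $X_1$ be the upper $M\times M$ blocks of $\Theta$ and $X$. By (B.3), $\Lambda=E\,{\rm etr}(UAU^*X)$, where $U$ is a uniform $p\times M$ frame independent of $A$. Given a Haar matrix $V$, the matrix $A$ has density proportional to
$$(\det A)^{\beta(N-M+1)/2-1}\,{\rm etr}(-V\Theta_1^{-1}V^*A).$$
Let $U_2$ be the last $p-M$ rows of $U$, and put $Z=U_2A^{1/2}$. Given $(A,Z)$, the upper block of $UAU^*$ is a Haar conjugate of $A-Z^*Z$. The map $(A,Z)\mapsto(O^*AO,ZO)$ preserves the law of $(A,Z)$ and the row norms of $Z$. Therefore
$$\Lambda=E\exp\Big\{{\rm tr}\,X_1A-\sum_{i\le M<j\le p}(x_i-x_j)|Z_{ji}|^2\Big\}.$$

The block $U_2$ has the standard truncated Haar density, proportional to $\det(I-U_2^*U_2)^{\beta/2-1}$ on $U_2^*U_2\prec I$. Passing to $Z$ adds the Jacobian $(\det A)^{-\beta(p-M)/2}$. Absorbing the exponential into the laws of $V$, $A$ and $Z$, we obtain $dP_{\mathbf t}/dL^0_{\mathbf t}\propto R$, where
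$$R(\mathbf x)=E\big[\det(I-W^{-1}\widetilde W)^{\beta/2-1};\ \widetilde W\prec W\big],\qquad \widetilde W=K^{1/2}Z^*ZK^{1/2}. \tag{C.1}$$
Here $W$, $K$ and $Z$ are independent, and:

- $W$ is $M\times M$ standard Wishart with $N'=N-p+M$ degrees of freedom;
- the $Z_{ji}$ are independent, with densities proportional to $e^{-(x_i-x_j)|z|^2}$;
- $K=V\Theta_1^{-1}V^*-X_1$ has a law that does not depend on $\mathbf x$.

With $\theta=1-1/a$, we have $0\prec K\preceq(\theta^{-1}-x_M)I$.

*Step 2: the threshold.* We use the following known limits [3, 18]. Without spikes, the empirical law of the $l_j$ converges to the Wachter law $F$, and the extreme nonzero eigenvalues converge to $(1\pm h)^2/(1-c_2)^2$. A supercritical spike $a$, of any fixed multiplicity, produces eigenvalues converging to a point $\psi$ beyond the upper edge, where
$$\psi=\frac{a(a-1+c_1)}{k},\qquad k=a(1-c_2)-1>h,\qquad \int\frac{dF(y)}{\psi-y}=\frac1{\theta\psi}.$$
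Let $\mu$ be the image of $F$ under $y\mapsto c_2y/(c_1+c_2y)$. Let $b$ be its upper edge, let $x_a$ be the image of $\psi$, and put $g(x)=\int(x-y)^{-1}d\mu(y)$. The last identity becomes $g(x_a)=(\theta^{-1}-x_a)/\{x_a(1-x_a)\}$. Substitution gives
$$\frac{c_1c_2}{h^2}(\theta^{-1}-x_a)\,g(x_a)=\frac{(ac_1+c_2\psi)^2}{h^2\psi(a-1)^2}=\frac{(k+1)h^2}{k(k+h^2)}<1 .$$
Note that $p/N'\to c_1c_2/h^2$. We can therefore fix $b<b'<x_0<x_a$, $g_0>g(x_0)$ and $\rho<1$ such that $(p/N')(\theta^{-1}-x_0)g_0\le\rho$ for large $p$. Define the decreasing event
$$\mathcal G=\Big\{x_{M+1}\le b',\ \ \frac1p\sum_{j=M+1}^p\frac1{x_0-x_j}\le g_0\Big\}.$$

*Step 3: concentration.* Under $J$, the $x_j$ are the squared singular values of a block of a Haar matrix of order $N-2M$. So $\mathbf x$ is a 2-Lipschitz function of that matrix, which in the real case may be taken in the special orthogonal group. Concentration on the classical groups [13, Theorem 5.17] gives, for every $\ell$-Lipschitz function $s$,
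$$J(|s-E_Js|>u)\le2e^{-cpu^2/\ell^2}. \tag{C.2}$$
Hence $J(\mathcal G^c)\le Ce^{-cp}$. By Theorem 2.3 and Lemmas A.1 and A.2, $P_{\mathbf t}\le_{\rm st}L^*_{\mathbf t}\le_{\rm st}J$. So the same bound on $\mathcal G^c$ holds under $P_{\mathbf t}$ and $L^*_{\mathbf t}$.

We also have $\Pr(x_M<x_0)\le Ce^{-cp}$. Indeed, the $l_j$ are distributed as the eigenvalues of $F_0^{1/2}D_\alpha F_0^{1/2}$, with $F_0$ a symmetrized null Fisher matrix. So $l_M$ is stochastically smallest when all spikes equal $a$, and then $l_M\to\psi$. In that case $l_M$ is a $Cp^{-1/2}$-Lipschitz function of the standardized Gaussian entries on the set where $\|S_1\|$, $\|S_2\|$ and $\|S_2^{-1}\|$ are bounded, taking $\Sigma_2=I$. This set has an exponentially small complement [2]. Gaussian concentration for a Lipschitz extension proves the claim.

From now on $x_M\ge x_0$, and all estimates are uniform in such $\mathbf t$.

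*Step 4: the function $R$ on $\mathcal G$.* Put $\bar x_j=\min(x_j,b')$. Let $\Delta(\mathbf x)$ be the diagonal matrix with entries $p^{-1}\sum_{j=M+1}^p(x_i-\bar x_j)^{-1}$, $i\le M$. On $\mathcal G$,
$$EZ^*Z=\frac{\beta p}2\Delta,\qquad \frac p{N'}K^{1/2}\Delta K^{1/2}\preceq\rho I .$$
Bernstein's inequality gives, for $0<u<1$,
$$\Pr\big(\|Z^*Z-EZ^*Z\|+\|W-EW\|>up\big)\le Ce^{-cu^2p}. \tag{C.3}$$

For $\beta=2$, we have $R=\Pr(\widetilde W\prec W)\le1$. Taking a small fixed $u$ in (C.3) shows that $R\ge1-Ce^{-cp}$ on $\mathcal G$. Since $L^*_{\mathbf t}=L^0_{\mathbf t}$, the total variation distance is at most $1-\int R\,dL^0_{\mathbf t}\le Ce^{-cp}$. This proves (i) for complex data.

For $\beta=1$, the integrand in (C.1) is singular. Given the other entries, the last diagonal entry of $W$ is a shifted Gamma variable with density at most one. Also, $\det(W-\widetilde W)$ is its leading minor of order $M-1$ times a shift of that entry. Integrating out the diagonal entries in turn gives
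$$E\big[\det(W-\widetilde W)^{-3/4};\ \widetilde W\prec W\big]\le5^M .$$
Take $u=p^{-1/4}$ in (C.3). By Hölder's inequality with exponents $3/2,6,6$, the exceptional event contributes at most $Cp^{M/2}e^{-c\sqrt p}$ to $R$. Thus, uniformly on $\mathcal G$,
$$R(\mathbf x)=E_K\det\{I-(p/N')K\Delta(\mathbf x)\}^{-1/2}+o(1).$$
The main term lies in $[1,(1-\rho)^{-M/2}]$ and is Lipschitz in $\Delta$. By (C.2), $\Delta$ concentrates under $J$. So on $\mathcal G$ the function $R$ is bounded, and it differs from a constant $R_0\ge1$ by a term that tends to zero in $J$-probability.

*Step 5: conclusion.* Define
$$s_1=\frac\beta2\sum_{i\le M<j\le q}\log(x_i-\bar x_j),\qquad s_2=-\sum_{i\le M<j\le q}\varepsilon^*_j\log(x_i-\bar x_j),$$
and center both under $J$. On $\mathcal G$,
$$\frac{dP_{\mathbf t}}{dJ}\propto e^{s_1}R,\qquad \frac{dL^*_{\mathbf t}}{dJ}\propto e^{s_1+s_2}.$$
The function $s_1$ is $O(\sqrt p)$-Lipschitz. By (C.2), $e^{s_1}$ has bounded moments of every order, and its mean is at least one. By Lemma A.2, $\sum_j(\varepsilon_j^*)^2=O(\log p)$, so $s_2$ is $O(\sqrt{\log p})$-Lipschitz. Hence $e^{s_2}\to1$ in $L^m(J)$ for every finite $m$.

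Both laws give $\mathcal G$ probability $1-o(1)$. It follows that both are within $o(1)$ in total variation of the law proportional to $e^{s_1}J$. This proves (i).

Replacing $\mathbf t$ by $\mathbf t^0$ changes $s_1$ by an $O(\sqrt p\,|\mathbf t-\mathbf t^0|)$-Lipschitz function. By (C.2), $\|L^*_{\mathbf t}-L^*_{\mathbf t^0}\|_{\rm TV}\to0$ whenever $\mathbf t\to\mathbf t^0$. Since $\bar P=EP_{\mathbf t}$, part (i) gives $\|\bar P-L^*_{\mathbf t^0}\|_{\rm TV}\to0$, and (ii) follows. ∎

## Appendix D. Proof of Theorem 3.1

(i) Now let $X={\rm diag}(x_1,\dots,x_q)$. The likelihood ratio of the roots against $\Omega=0$ is a multiple of ${}_1F_1(N/2;\max(p,n_1)/2;\Omega/2,X)$, where $\Omega$ is replaced by the diagonal matrix of its $q$ largest eigenvalues [14, Section 10.4]. This is a series of zonal polynomials $C_\lambda(X)$ with nonnegative coefficients. Only partitions $\lambda$ with at most $M$ parts occur, because ${\rm rank}\,\Omega\le M$.

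Let $G$ be a $q\times M$ standard normal matrix. The averaging identity
$$E_UC_\lambda(XUYU^T)=C_\lambda(X)C_\lambda(Y)/C_\lambda(I)$$
[4, 14] shows that $EC_\lambda(XGG^T)$ is a positive multiple of $C_\lambda(X)$. Substituting $H=X^{1/2}G$ gives
$$C_\lambda(X)(\det X)^{M/2}\ \propto\int C_\lambda(HH^T)\,{\rm etr}(-\tfrac12HH^TX^{-1})\,dH .$$
The right side is a positive mixture of the functions in Proposition A.3, evaluated at $\xi_j=-1/x_j$. Since $\xi_i-\xi_j=(x_i-x_j)/(x_ix_j)$, the function
$$C_\lambda(X)\prod_{i\le M<j\le q}(x_i-x_j)^{1/2+\varepsilon_j^*}\,x_j^{-\varepsilon_j^*}$$
is nonincreasing in $\mathbf x$. Summing over $\lambda$ shows that $dP_{\mathbf t}/d\widetilde L_{\mathbf t}$ is nonincreasing, and Lemma A.1 applies.

(ii) Let $\omega_1,\dots,\omega_M$ be the nonzero eigenvalues of $\Omega$. Consider first the central model (2.3) with $\alpha_i=1+\omega_i/n_1$, to which Appendix C applies.

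As $c_1\ne1$, there is $b''>0$ with $J(x_q>b'')\to1$. Let $s_3$ be the centered version of $M\sum_j\varepsilon_j^*\log\max(x_j,b'')$. It is $O(\sqrt{\log p})$-Lipschitz. Up to a constant factor, $d\widetilde L_{\mathbf t}/dJ$ is at most $e^{s_1+s_2+s_3}$, with equality on $\mathcal G\cap\{x_q>b''\}$. As in Step 5, $\|\widetilde L_{\mathbf t}-L^*_{\mathbf t}\|_{\rm TV}\to0$ uniformly for $x_M\ge x_0$. The law of $T$ under $\widetilde L_{\mathbf t}$ has no atoms. So, by Theorem 2.4(i), the test rejects with probability tending to $\delta$ in the central model.

The central model is a mixture of noncentral models with
$$\Omega'=n_1^{-1}DGG^TD,\qquad D={\rm diag}(\sqrt{\omega_1},\dots,\sqrt{\omega_M}),$$
where now $G$ is $M\times n_1$ standard normal. Let $\chi(\Omega')$ be the rejection probability at $\Omega'$. By (i), $\chi\le\delta$, and we have just shown that $E\{\delta-\chi(\Omega')\}\to0$.

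The total variation distance between two standard Gaussian shifts is at most the distance between their means. Hence $\chi$ is 1-Lipschitz in the vector of square roots of the eigenvalues of $\Omega'$. Fix $\eta>0$. Since $\|D\|=O(\sqrt{n_1})$, the CLT for $GG^T$ shows that this vector lies within $\eta$ of $(\sqrt{\omega_i})$ with probability bounded away from zero. Therefore $\limsup\{\delta-\chi(\Omega)\}\le\eta$. Letting $\eta\downarrow0$ completes the proof. ∎

## References

1. Choi, Y., Taylor, J. and Tibshirani, R. (2017). Selecting the number of principal components: estimation of the true rank of a noisy matrix. *Ann. Statist.* **45**, 2590–2617.
2. Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366.
3. Dharmawansa, P., Johnstone, I. M. and Onatski, A. (2014). Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. arXiv:1411.3875.
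4. Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones*. Oxford University Press.
5. Gross, K. I. and Richards, D. St. P. (1989). Total positivity, spherical series, and hypergeometric functions of matrix argument. *J. Approx. Theory* **59**, 224–246.
6. Guggenberger, P., Kleibergen, F. and Mavroeidis, S. (2019). A more powerful subvector Anderson Rubin test in linear instrumental variables regression. *Quant. Econ.* **10**, 487–526.
7. Hoekstra, J. and Windmeijer, F. (2026). Best feasible conditional critical values for a more powerful subvector Anderson–Rubin test. arXiv:2601.17843.
8. James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. *Ann. Math. Statist.* **35**, 475–501.
9. James, A. T. (1969). Tests of equality of latent roots of the covariance matrix. In *Multivariate Analysis II*, 205–218. Academic Press.
10. Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* **29**, 295–327.
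11. Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* **10**, 467–498.
12. Lawley, D. N. (1956). Tests of significance for the latent roots of covariance and correlation matrices. *Biometrika* **43**, 128–136.
13. Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
14. Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
15. Perlman, M. D. and Olkin, I. (1980). Unbiasedness of invariant tests for MANOVA and other multivariate problems. *Ann. Statist.* **8**, 1326–1341.
16. Schott, J. R. (1984). Optimal bounds for the distributions of some test criteria for tests of dimensionality. *Biometrika* **71**, 561–567.
17. Wang, R. and Jiang, D. (2024). Inference on testing the number of spikes in a high-dimensional generalized spiked Fisher matrix. arXiv:2401.03622.
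18. Wang, Q. and Yao, J. (2017). Extreme eigenvalues of large-dimensional spiked Fisher matrices with application. *Ann. Statist.* **45**, 415–460.
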